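# Discretization Is Universal for Estimating Encoding-Invariant Dependency Measures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To measure dependence in mixed-type data, practitioners bin the continuous attributes and evaluate a measure on the resulting table. One may suspect that nearest neighbors, kernels, or neural networks can succeed where binning fails. We prove that, as far as consistency for all distributions is concerned, they cannot. We consider i.i.d. data on a fixed number of variables, and any measure that is unchanged when a variable is invertibly recoded or padded with independent noise. If such a measure has any universally consistent estimator, then it is the limit of its values along every converging sequence of discretizations. For measures that are continuous on finite tables the converse also holds, and equal-frequency binning with slowly growing bin counts is then consistent. A consistent estimator that is also a valid lower confidence bound exists exactly when the measure is lower semicontinuous on tables and equals the supremum of its discretizations. Last, we classify the invariant linear combinations of joint entropies. Such a combination is universally estimable exactly when its absolute value obeys the data processing inequality up to a constant factor.

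**KEYWORDS:** dependency measures, mixed data, discretization, universal consistency

## 1 INTRODUCTION

Exploratory analysis often begins by asking which attributes determine which others. **Functional dependency discovery (FDD)** answers this question by ranking attribute sets with a dependency measure [12]. Many such measures were designed for nominal data. When attributes are continuous, or partly discrete and partly continuous, the usual remedy is to discretize them.

Formally, we observe $n$ independent records from an unknown distribution $P$ and wish to estimate a value $D(P)$. A discretization $q$ turns $P$ into a finite table $P^q$, which can be learned by counting. Mandros et al. [13] asked how this step interacts with the dependency measures in use, and when it yields consistent estimates. They treated mutual information under a Riemann integrability assumption, and proposed to maximize a corrected estimate over partitions. The general question has two sides. For which measures does discretization work? And when it fails, could a method that reads the raw values do better?

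We study both questions for **encoding-invariant** measures, whose value does not change when a variable is invertibly recoded or padded with independent noise. This class contains every measure that obeys the data processing inequality. It also contains many that do not, such as conditional mutual information and interaction information. Throughout, the number of variables is fixed and consistency is pointwise. We assume no densities and no smoothness.

We make three contributions. First, we show that if *any* estimator of an invariant measure is consistent for all distributions, then $D(P^q)\to D(P)$ along every converging sequence of discretizations. If $D$ is continuous on finite tables, it follows that the plug-in estimate on a slowly refined equal-frequency grid is consistent whenever any estimator is (Sec. 3).

Second, we characterize the invariant measures that have a consistent estimator which, with prescribed confidence, does not overestimate. Such an estimator forces the data processing inequality. Whenever one exists, one can be obtained by maximizing a corrected estimate over partitions (Sec. 4).

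Third, we classify the invariant linear combinations of entropies. We determine which are estimable for all distributions, and which finiteness assumptions on mutual informations make the others estimable (Sec. 5). Sec. 2 fixes notation, and Secs. 6–8 cover related work, limitations, and conclusions.

## 2 PRELIMINARIES

A record is $(X_1,\dots,X_m,Y)$. The $X_i$ are real variables, and the joint distribution is arbitrary. The variable $Y$ takes values in a fixed finite set $V$ and is never transformed. It holds a nominal target and any other attributes known to be nominal, and it may be constant. Through fixed Borel embeddings into $\mathbb R$, we also let the $X_i$ be tuples or sequences. We write $X_A=(X_i)_{i\in A}$ and take logarithms to base 2.

A **table** is a distribution with finite support. A **quantizer** $q$ applies to each $X_i$ a Borel function with finitely many values, and $P^q$ is the resulting table. It is an **interval quantizer** if all its bins are intervals. Quantizers $q_1,q_2,\dots$ **converge** for $P$ if, for each $i$, every Borel set differs from some union of bins of $q_k$ by a set whose $X_i$-probability tends to zero. The sequence need not be nested.

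The sets that can be approximated in this way form a $\sigma$-algebra, so it suffices to check half-lines with endpoints in a dense set. In particular, the converging strategies of [13], whose bin lengths tend to zero, converge in our sense. If $(q_k)$ converges and $q$ is any quantizer, then approximating each bin of $q$ gives coordinatewise maps $\pi_k$ with

$$\Pr\big(\pi_k(q_k(X))\ne q(X)\big)\to0 . \tag{1}$$

The **digits** of $x\in\mathbb R$ are the binary digits of its image under a fixed increasing bijection onto $(0,1)$. The **dyadic quantizer** $d_b$ keeps the first $b$ digits of each variable. These interval quantizers converge for every $P$.

A **re-encoding** of $P$ is the distribution of
$$\big(g_1(X_1,U_1),\dots,g_m(X_m,U_m),Y\big).$$
Here the noise variables $U_i$ are independent of each other and of the record, and may be constant. Each $g_i$ is Borel and injective on a Borel set of probability one.

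A **model** $\mathcal P$ is a set of distributions that contains all tables and is closed under re-encoding. The main example is the set of all distributions. A **dependency measure** is a function $D:\mathcal P\to[-\infty,\infty]$ that is unchanged by re-encoding. It is **continuous on tables** if it is finite and continuous on the simplex of distributions over $[l]^m\times V$, for every $l$. Lower semicontinuity on tables is defined in the same way, with infinite values allowed.

An **estimator** is any sequence $\hat D_n$ of measurable, possibly randomized, functions of $n$ i.i.d. records. It is **consistent** if $\hat D_n\to D(P)$ in probability for every $P\in\mathcal P$, and strongly consistent if the convergence is almost sure. We call $D$ **estimable** if a consistent estimator exists.

We use two standard facts. First, the mutual information between disjoint groups of variables, which may include components of $Y$, obeys data processing and equals the supremum of its quantized values [19]. Together with (1) and continuity on tables, this gives

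$$I(P^{q_k})\to I(P)\in[0,\infty]\quad\text{whenever }(q_k)\text{ converges for }P. \tag{2}$$

Second, let $\hat P_n$ be the empirical distribution. Fix $\alpha\in(0,1)$ and define $\varepsilon_n=O(\sqrt{\log n/n})$ by
$$8|V|(n+1)^{2m}e^{-n\varepsilon_n^2/32}=\alpha/(2n^2).$$
By the Vapnik–Chervonenkis inequality for boxes [7, Thm. 12.5], the bound

$$\|\hat P_n^q-P^q\|_\infty\le\varepsilon_n\quad\text{for all interval quantizers }q \tag{3}$$

fails with probability at most $\alpha/(2n^2)$. Hence it holds for all $n$ with probability at least $1-\alpha$, and for all large $n$ almost surely.

## 3 CONSISTENCY OF MIXED DEPENDENCY ESTIMATION

An arbitrary estimator may read infinitely many digits of each observation. We first show that invariance makes this ability useless, and then show that a consistent estimator can be made to follow any converging sequence of tables.

### 3.1 Scrambling

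Let $\Omega=\{0,1\}^{\mathbb N}$. A function $R$ from finite binary words to bits defines a bijection of $\Omega$ by

$$\sigma_R(\omega)_j=\omega_j\oplus R(\omega_1\cdots\omega_{j-1}).$$

This is the nested scrambling of Owen [18]. Given a random record $Z$ in $\Omega^m\times V$, we form a **scrambled sample** as follows. We draw $R_1,\dots,R_m$ with independent fair bits as values, draw $n$ copies of $Z$, and apply $\sigma_{R_i}$ to variable $i$ of every copy.

**Lemma 3.1.** *Let $Z,Z'$ be jointly defined records in $\Omega^m\times V$ with the same $Y$. Suppose that, with probability at least $1-\eta$, the first $b$ bits of $Z_i$ and $Z_i'$ agree for all $i$. Suppose also that, for each $i$, the first $b$ bits of $Z_i$ take no value with probability above $\gamma$. Then the scrambled samples of size $n$ from $Z$ and $Z'$ are within total variation distance $n\eta+mn^2\gamma$.*

*Proof.* Draw $n$ independent copies of $(Z,Z')$. Outside an event of probability at most $n\eta+mn^2\gamma$, the two samples have the same $b$-bit prefixes, and the $n$ prefixes of each variable are distinct. Fix such samples.

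The first $b$ output bits depend only on the prefixes and on the values of $R_i$ at words shorter than $b$. Each later output bit is masked by $R_i$ at a word of length at least $b$. These words differ for different pairs of record and position. The later bits are therefore independent fair bits, independent of the earlier ones. Thus both scrambled samples have the same conditional distribution. □

Write $\tilde D_n(Z)$ for the output of $\hat D_n$ on the scrambled sample, and $D(Z)$ for the measure of the distribution of $Z$. For fixed $R_1,\dots,R_m$, the scrambled sample is i.i.d. from a re-encoding of that distribution. If the distribution lies in $\mathcal P$ and $\hat D_n$ is consistent, dominated convergence gives

$$\tilde D_n(Z)\to D(Z)\quad\text{in probability}. \tag{4}$$

In the next two proofs we apply an increasing homeomorphism to assume that measures and estimators take values in $[0,1]$.

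**Proposition 3.2.** *A dependency measure $D$ is estimable if and only if there are continuous, extended-real functions $D_b$ on the tables over $[2^b]^m\times V$ such that $D_b(P^{d_b})\to D(P)$ for all $P\in\mathcal P$. In that case, for every $l_n\to\infty$, some strongly consistent estimator reads only a table with at most $l_n$ bins per variable.*

*Proof.* Let $\hat D_n$ be consistent. Let $Z_i$ interleave the digits of $X_i$ with independent fair bits. Define $Z_i^b$ in the same way, after replacing all but the first $b$ digits of $X_i$ by zeros. Put $n_b=\lfloor2^{b/3}\rfloor$ and $D_b=\mathbb E\,\tilde D_{n_b}(Z^b)$. This is a polynomial in the entries of $P^{d_b}$. By Lemma 3.1, applied to prefixes of length $2b$, it is within $m2^{-b/3}$ of $\mathbb E\,\tilde D_{n_b}(Z)$. The latter tends to $D(P)$ by (4).

Conversely, let $w_b$ be the modulus of continuity of $D_b$ in the maximum norm. For large $n$, let $b_n$ be the largest $b\le\log l_n$ with $w_b(\varepsilon_n)\le1/b$. Then $b_n\to\infty$, and (3) gives $D_{b_n}(\hat P_n^{d_{b_n}})\to D(P)$ almost surely. □

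### 3.2 Convergence of discretizations

Proposition 3.2 leaves open that the functions $D_b$ must extrapolate beyond the table in some clever way. The following theorem shows that the table values of $D$ themselves converge. It needs no continuity or monotonicity.

**Theorem 3.3.** *If a dependency measure $D$ is estimable, then $D(P^{q_k})\to D(P)$ for every $P\in\mathcal P$ and every sequence of quantizers that converges for $P$.*

*Proof.* Suppose not. After passing to a subsequence, $|D(P^{q_k})-D(P)|>2\delta$ for all $k$ and some $\delta>0$. Given a consistent estimator, we construct one re-encoding of $P$ that looks like one of these tables at infinitely many sample sizes.

*The stages.* We choose inductively a subsequence $q^1,q^2,\dots$ of the quantizers, coordinatewise maps $\pi^j$ from values of $q^j$ to values of $q^{j-1}$, block lengths $a_j\ge1$, and sample sizes $n_1<n_2<\cdots$. We start with $q^1=q_1$ and $a_1=1$. The values of $q^j$ are written as binary words of a common length. Let $U_i\in\Omega$ be independent uniform noise, cut into consecutive blocks $U_i^1,U_i^2,\dots$ of lengths $a_1,a_2,\dots$.

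At stage $j$, put $W^{j,j}=q^j(X)$ and $W^{j,s}=\pi^{s+1}(W^{j,s+1})$ for $s<j$. Define by concatenation

$$Z_i^j=U_i^1\,W_i^{j,1}\,U_i^2\,W_i^{j,2}\cdots U_i^j\,W_i^{j,j}\,U_i^{>j},$$

where $U_i^{>j}$ is the unused part of $U_i$. This is an injective function of $U_i$ and the $q^j$-bin of $X_i$. So $Z^j$, with $Y$ attached, re-encodes $P^{q^j}$. By (4) we can choose $n_j$ such that

$$\Pr\big(|\tilde D_{n_j}(Z^j)-D(P^{q^j})|>\delta\big)\le2^{-j}.$$

Next choose $a_{j+1}$ with $mn_j^22^{-a_{j+1}}\le2^{-j}$. Finally, use (1) to choose $q^{j+1}$ and $\pi^{j+1}$ such that the event
$$E_j=\{\pi^{j+1}(q^{j+1}(X))\ne q^j(X)\}$$
has probability at most $2^{-j}/n_j$.

*The limit.* Outside $E_j$ we have $W^{j+1,s}=W^{j,s}$ for all $s\le j$. By the Borel–Cantelli lemma, $W^s=\lim_jW^{j,s}$ exists almost surely, and $W_i^s$ is a function of $X_i$. Outside $\bigcup_{t\ge j}E_t$, which has probability at most $2^{1-j}/n_j$, we have $W^s=W^{j,s}$ for all $s\le j$. Put

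$$Z_i=U_i^1\,W_i^1\,U_i^2\,W_i^2\cdots .$$

This sequence determines $U_i$. Moreover, $W^j=q^j(X)$ with probability tending to one, and $(q^j)$ converges. Every event concerning $X_i$ therefore agrees, up to a null set, with an event concerning $Z_i$. Hence $X_i$ is almost surely a Borel function of $Z_i$, and $Z$ re-encodes $P$.

*The contradiction.* Apply Lemma 3.1 to $Z$ and $Z^j$, with the prefix that ends after block $U^{j+1}$. Here $\eta\le2^{1-j}/n_j$ and $\gamma\le2^{-a_{j+1}}$. The scrambled samples of size $n_j$ are thus within distance $3\cdot2^{-j}$, so

$$\Pr\big(|\tilde D_{n_j}(Z)-D(P)|\le\delta\big)\le4\cdot2^{-j}.$$

This contradicts (4). □

The proof uses only re-encodings of $P$ and of its tables. If discretization fails on $P$, then every estimator fails on one of these distributions. For measures continuous on tables we obtain a complete criterion.

**Theorem 3.4.** *For a dependency measure $D$ that is continuous on tables, the following are equivalent.*

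*(a) $D$ is estimable.*

*(b) $D(P^{d_b})\to D(P)$ for every $P\in\mathcal P$.*

*(c) $D(P^{q_k})\to D(P)$ for every $P\in\mathcal P$ and every converging sequence $(q_k)$.*

*(d) There is a budget $l_n\to\infty$, not depending on $P$, with the following property. For every $P\in\mathcal P$, if data-dependent interval quantizers $\hat q_n$ use at most $l_n$ bins per variable and almost surely converge for $P$, then $D(\hat P_n^{\hat q_n})\to D(P)$ almost surely.*

*Proof.* Theorem 3.3 gives (a)⇒(c), and (c)⇒(b) is immediate. Proposition 3.2 with $D_b=D$ gives (b)⇒(a). Dyadic quantizers give (d)⇒(a).

For (c)⇒(d), let $w_l$ be the modulus of continuity of $D$ on tables over $[l]^m\times V$. Choose $l_n\to\infty$ so slowly that $w_{l_n}(\varepsilon_n)\to0$. By (3), $D(\hat P_n^{\hat q_n})-D(P^{\hat q_n})\to0$ almost surely. Applying (c) to each realized sequence $(\hat q_n)$ finishes the proof. □

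Statement (d) covers **equal-frequency binning**, including data with ties. With $\hat F_i$ the empirical distribution function of $X_i$, assign $x$ to bin $\max\{1,\lceil l_n\hat F_i(x)\rceil\}$. The points above $t$ that share a bin with $t$ form an interval of empirical mass at most $1/l_n$. By (3), its true mass tends to zero, so these quantizers almost surely converge. For linear combinations of entropies, $w_l(\varepsilon)=O(l^m\varepsilon\log(1/\varepsilon))$, and $l_n=\lfloor n^{1/(3m)}\rfloor$ is a valid budget.

**Example 3.5.** By Theorem 3.3, a measure for nominal data has *at most one* estimable invariant extension to mixed data. For instance, the indicator of $I(X_1;X_2)=\infty$ vanishes on all tables, so it is not estimable over all distributions. Neither is the indicator that $Y$ is exactly a function of $X_1$. Indeed, let $X_1$ have a positive density, and let $Y=\mathbf 1[X_1>t]$ for a point $t$ that is never a dyadic cut. The indicator is 1 on $P$ and 0 on every $P^{d_b}$.

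## 4 CONSERVATIVE ESTIMATORS FOR FDD

A search for strong dependencies favors whichever candidates are overestimated, which is why FDD uses corrected scores [12, 13]. We study a formal version of this requirement. An estimator is **conservative** at level $\alpha\in(0,1)$ if it is consistent and

$$\Pr\big(\hat D_n>D(P)\big)\le\alpha\quad\text{for all }n\text{ and all }P\in\mathcal P .$$

For any dependency measure, define

$$L_n=\max_q\ \inf\big\{D(T):\|T-\hat P_n^q\|_\infty\le\varepsilon_n\big\}.$$

Here $q$ ranges over interval quantizers with at most $n$ bins per variable, and $T$ over tables on the same bins. The result depends only on the ranks, ties, and labels in the sample, so it is measurable. The outer maximum follows the framework of [13]. The inner correction is the neighborhood method of Donoho [8].

**Theorem 4.1.** *For a dependency measure $D$, the following are equivalent.*

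*(a) $D$ has a conservative estimator at some level $\alpha\in(0,1)$.*

*(b) $D$ is lower semicontinuous on tables, and $D(P)=\sup_qD(P^q)$ for every $P\in\mathcal P$, the supremum being over all quantizers.*

*(c) For every $\alpha\in(0,1)$, the estimator $L_n$ is strongly consistent, and for every $P\in\mathcal P$ it satisfies $\Pr(L_n\le D(P)\text{ for all }n)\ge1-\alpha$.*

*Proof.* Clearly (c)⇒(a).

For (a)⇒(b), fix $P$, a quantizer $q$, and a real $c<D(P^q)$. Let $Z_i'$ consist of a fixed-length code for the bin of $X_i$, followed by uniform noise $U_i$. By (4), choose $n$ with
$$\Pr(\tilde D_n(Z')>c)>(1+\alpha)/2.$$
Choose $a$ with $mn^22^{-a}<(1-\alpha)/2$. Let $Z_i$ consist of the same code, then the first $a$ bits of $U_i$, and then the rest of $U_i$ interleaved with the digits of $X_i$. Lemma 3.1 gives $\Pr(\tilde D_n(Z)>c)>\alpha$.

On the other hand, every scrambling of $Z$ re-encodes $P$, so $\Pr(\tilde D_n(Z)>D(P))\le\alpha$. Hence $c<D(P)$. This proves $D(P^q)\le D(P)$, and Theorem 3.3 shows that the supremum equals $D(P)$.

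For semicontinuity, let $T$ be a table and $c<D(T)$. Choose $n$ with $\Pr_T(\hat D_n>c)>\alpha$. On a fixed finite alphabet, this probability is a polynomial in the entries of the table. It therefore exceeds $\alpha$ for all nearby $T'$, which forces $D(T')>c$.

For (b)⇒(c), note that under (3) the table $P^q$ is feasible in each infimum. Hence $L_n\le D(P)$. This holds for all $n$ with probability at least $1-\alpha$, and for all large $n$ almost surely.

Now fix $c<D(P)$ and a quantizer $q$ with $D(P^q)>c$. By (1) and semicontinuity, some quantization of some $P^{d_b}$ has value above $c$. The supremum formula for the table $P^{d_b}$ then gives $D(P^{d_b})>c$. By semicontinuity, $D>c$ within distance $2\varepsilon_n$ of $P^{d_b}$ for large $n$. Thus (3) gives $L_n\ge c$ eventually, almost surely. □

Theorem 4.1 derives the **data processing inequality** from a statistical requirement. If $P'\in\mathcal P$ arises from $P$ by passing each $X_i$ through its own noisy channel, then every table of $P'$ is a table of the re-encoding $(X_i,U_i)_i$. So (b) gives $D(P')\le D(P)$. If both $D$ and $-D$ have conservative estimators, quantization cannot change $D$, and $D$ depends only on the distribution of $Y$.

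For FDD, observe that the event (3) does not depend on the measure. The bounds $L_n$ for $I(X_A;Y)$ therefore hold simultaneously for all attribute sets $A$. Maximizing them over any family of sets almost surely returns, for large $n$, a set with the largest true mutual information in that family.

## 5 SHANNON MEASURES FROM MIXED DATA

We now apply the criterion to linear combinations of entropies. We omit $Y$ until the end of the section. A **Shannon measure** is a function on tables of the form

$$D=\sum_{\emptyset\ne B\subseteq[m]}c_BH(X_B),\qquad \sum_{B\ni i}c_B=0\quad\text{for every }i .$$

The second condition, known as balance [4], says exactly that padding a variable with noise has no effect. We ask when $D$ extends to an estimable dependency measure.

For $|S|\ge2$, let $\mathrm{XOR}_S$ be the table in which $X_S$ is a uniform bit vector of even parity and all other variables are constant. Its entropies are $|B\cap S|-\mathbf 1[B\supseteq S]$, so

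$$a_S:=D(\mathrm{XOR}_S)=-\sum_{B\supseteq S}c_B .$$

These numbers determine $D$. Let $\Delta_S=-\sum_{B\subseteq S}(-1)^{|S\setminus B|}H(X_B)$ be the interaction information [16]. Möbius inversion gives $H(X_B)=-\sum_{S\subseteq B}\Delta_S$, and hence, by balance,

$$D=\sum_{|S|\ge2}a_S\Delta_S . \tag{5}$$

For every split of $S$ into nonempty parts $A$ and $B$, we have

$$\Delta_S=\sum_{A'\subseteq A,\ B'\subseteq B}(-1)^{|S|-|A'|-|B'|}\,I(X_{A'};X_{B'}), \tag{6}$$

because the terms $H(X_{A'})$ and $H(X_{B'})$ cancel. Define the **minimum cut** $\kappa_S$ as the least value of $I(X_A;X_B)$ over these splits. By (6), $|\Delta_S|\le2^m\kappa_S$.

The next lemma gives a bound in the opposite direction. From many copies of a table, quantizing each variable separately produces the entropies of a parity, at a rate proportional to the minimum cut. In a product of tables, each variable is the tuple of its values in independent draws from the factors. Shannon measures are additive over such products.

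**Lemma 5.1.** *For every table $T$ and every $S$ with $|S|\ge2$, there are quantizers $q_N$ such that*

$$\frac1N\,D\big((T^{\otimes N})^{q_N}\big)\to2^{-m}\kappa_S(T)\,a_S .$$

*Proof.* See the Appendix. □

To express prior assumptions, let $J$ be a sum of finitely many mutual informations between disjoint groups of variables. Let $\mathcal P_J$ be the model of all $P$ with $J(P)<\infty$. The empty sum $J=0$ gives the model of all distributions.

**Theorem 5.2.** *For a Shannon measure $D$, the following are equivalent.*

*(a) $D$ extends to an estimable dependency measure on $\mathcal P_J$.*

*(b) There is a constant $C>0$ such that $|D(T^q)|\le C\,(|D(T)|+J(T))$ for all tables $T$ and quantizers $q$.*

*(c) There is a constant $C'>0$ such that $\kappa_S(T)\le C'(|D(T)|+J(T))$ for all tables $T$ and all $S$ with $D(\mathrm{XOR}_S)\ne0$.*

*Proof.* For (b)⇒(c), apply (b) to $T^{\otimes N}$ and the quantizers of Lemma 5.1. Dividing by $N$ and taking limits gives
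$$2^{-m}|a_S|\,\kappa_S(T)\le C(|D(T)|+J(T)).$$
For (c)⇒(b), equations (5) and (6) and data processing give
$$|D(T^q)|\le2^m\sum_S|a_S|\,\kappa_S(T^q)\le2^m\sum_S|a_S|\,\kappa_S(T).$$

For (a)⇒(b), suppose that (b) fails. For each $j$, choose $T$ and $q$ with
$$|D(T^q)|>2^j(|D(T)|+J(T)).$$
For large $N$, put $\theta=1/(N|D(T^q)|)$. Let $T_j$ draw from $T^{\otimes N}$ with probability $\theta$, and otherwise set every variable to a new symbol. Let $q_j$ preserve that symbol and apply $q$ to each of the $N$ components.

Every joint entropy of $T_j$ is $\theta N$ times that of $T$, plus the binary entropy of $\theta$. The same relation holds between $T_j^{q_j}$ and $T^q$. Since $\theta\to0$, we can fix $N$ so large that

$$|D(T_j)|+J(T_j)\le2^{-j},\qquad |D(T_j^{q_j})|\ge\tfrac12 .$$

Let $P=\bigotimes_{j\ge1}T_j$. Let $u_k$ keep the first $k$ factors of each variable, and let $v_k$ also keep the value of $q_{k+1}$ on the next factor. Both sequences converge. By (2), $J(P)=\sum_jJ(T_j)<\infty$, so $P\in\mathcal P_J$. The values $D(P^{u_k})$ tend to the finite limit $\sum_jD(T_j)$, whereas $|D(P^{v_k})-D(P^{u_k})|\ge1/2$. By Theorem 3.3, no extension is estimable.

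Finally, assume (b) and (c). Call a table *dominant* if $J(T)<|D(T)|/(4C)$. We claim that $D$ has the same sign on all dominant tables. Otherwise, take dominant tables with values $u>0$ and $-v<0$. Form the product of $k$ copies of the first and $\lfloor ku/v\rfloor$ copies of the second. Applying (b) to the quantizer that discards the latter copies gives

$$ku\le C\Big(v+\frac{2ku}{4C}\Big)=Cv+\frac{ku}{2},$$

which is false for large $k$.

Now let $P\in\mathcal P_J$ and let $(q_k)$ converge. Suppose first that $\kappa_S(P)<\infty$ whenever $a_S\ne0$. For each such $S$, use (6) with a split of finite information. All its terms have finite limits by (2), so $D(P^{q_k})$ converges by (5).

Suppose instead that $\kappa_S(P)=\infty$ for some $S$ with $a_S\ne0$. Then $\kappa_S(P^{q_k})\to\infty$, while $J(P^{q_k})\le J(P)$. By (c), $|D(P^{q_k})|\to\infty$. These tables are eventually dominant, so their values tend to infinity with the common sign.

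In both cases the limit is determined by the mutual informations of $P$. It is thus independent of the sequence and invariant under re-encoding, and it agrees with $D$ on tables. By Theorem 3.4, this extension is estimable. □

For $J=0$, Theorem 5.2 says that estimability is equivalent to the data processing inequality for $|D|$, up to a constant factor. The exact inequality corresponds to conservative estimation.

**Corollary 5.3.** *A Shannon measure has an extension to $\mathcal P_J$ with a conservative estimator if and only if $D(T^q)\le D(T)$ for all tables $T$ and quantizers $q$.*

*Proof.* Necessity follows from Theorem 4.1. Conversely, the constant quantizer shows that $D\ge0$, so Theorem 5.2 applies with $C=1$. For any $q$, the common refinements of $q$ and $d_b$ converge and have value at least $D(P^q)$. The extension therefore equals $\sup_qD(P^q)$, and Theorem 4.1 applies. □

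The measures in Corollary 5.3 form the polyhedral cone determined by Alhejji and Smith [1]. It contains mutual information, total correlation, and dual total correlation.

**Example 5.4.** Both $I(X_1;X_2\mid X_3)$ and $\Delta_{\{1,2,3\}}$ equal 1 on the three-variable parity. Take independent fair bits $X_1,X_2$ and $X_3=(X_1,X_2)$. Both measures vanish here, as does $I(X_1;X_2)$, but $\kappa_{\{1,2,3\}}=1$. So neither is estimable, even under the assumption $I(X_1;X_2)<\infty$.

In contrast, the assumption $I(X_1;X_3)<\infty$ suffices for conditional mutual information, since then $D+J=I(X_1;X_2,X_3)$ bounds the relevant cuts. For the same reason,
$$I(X_1;X_2\mid X_3)+\lambda I(X_1;X_3),\qquad 0<\lambda<1,$$
is estimable with no assumption. It has no conservative estimator, because on three identical fair bits its value rises from $\lambda$ to 1 when $X_3$ is erased.

Nominal attributes add no difficulty. If $D$ also involves components of $Y$, expand it into interaction informations over all variables. A term containing such a component is either the entropy of that component or has a split of finite information, so it always has a finite limit. Estimability is decided by the remaining terms. In particular, $I(X_A;Y\mid X_B)$ is estimable over all distributions when the target $Y$ is nominal.

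## 6 RELATED WORK

That mutual information is the supremum of its quantizations is classical [19]. Estimators for continuous and mixed data include adaptive partitions [5], nearest neighbors [9], and the framework of Mandros et al. [13]. These works give sufficient conditions for one measure. Invariance and data processing have been proposed as axioms for dependency measures [10, 20], and maximization over grids underlies the maximal information coefficient [21]. Theorem 4.1 shows that, given invariance, conservative estimation implies both data processing and a representation as a supremum over grids.

Le Cam and Schwartz [11] gave an abstract criterion for the existence of consistent estimators. Dembo and Peres [6] gave a topological criterion for tests, whose necessity requires integrability assumptions on densities. Boeken et al. [3] removed those assumptions by restricting to finite-precision tests. Proposition 3.2 is a criterion of this kind in which invariance replaces both restrictions. Theorem 3.3 goes further by identifying the approximating values.

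For conditional independence, Shah and Peters [22] ruled out nontrivial tests with uniform level, and Sutherland [24] ruled out pointwise consistent tests. Hiding information in late digits is an idea from [22]. Fooling an estimator along a sparse sequence of sample sizes is also an established technique [2]. Our question is close in spirit to that of Ornstein and Weiss [17], who determined the estimable isomorphism invariants of ergodic processes.

The random hashing in Lemma 5.1 is an instance of Matúš's convolution construction [14], and the rates start from the Shapley value [23]. We include a full proof.

## 7 DISCUSSION

Our results concern consistency, and make no claim about optimal rates or running time. Even for discrete mutual information there is no rate valid for all distributions [2]. Smoothness classes are not closed under re-encoding, and other estimators may well outperform binning on them. Measures that depend on the order or geometry of the values, such as Spearman's correlation, are also outside our scope.

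Two hypotheses cannot simply be dropped. The first is invariance under noise. The mass of the atomless part of $X_1$ is invariant under invertible recoding and vanishes on tables, yet the fraction of untied observations estimates it. The second is continuity in Theorem 3.4. The indicator that $\Pr(Y=1)$ is rational is unaffected by quantization, but it is not estimable [6].

The conditions of Theorem 5.2 are information inequalities, and we give no algorithm for deciding them. This complexity belongs to the problem. Adding any positive multiple of total correlation to a nonnegative Shannon measure makes it satisfy condition (c). The closure of the nonnegative estimable measures is therefore the cone of all balanced information inequalities, which is not polyhedral for $m\ge4$ [4, 15].

## 8 CONCLUSION

We showed that an encoding-invariant measure that can be consistently estimated for all distributions is the limit of its discretizations. If it is continuous on tables, binning and counting already estimate it. We also characterized the measures with conservative estimators and classified the estimable Shannon measures. A natural next question is whether a comparable principle holds for sample complexity over smoothness classes.

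## APPENDIX

### Proof of Lemma 5.1

Write $h(B)=H(X_B)$ under $T$, and put $\gamma=2^{-m}\kappa_S(T)$.

*Choosing rates.* For an ordering of $S$, assign to $i\in S$ the conditional entropy of $X_i$ given its predecessors. These rates sum to $h(S)$. Their sum over a nonempty proper subset $B$ is at most $h(B)$, since conditioning reduces entropy. If the ordering lists $B$ last, this sum is
$$h(B)-I(X_B;X_{S\setminus B})\le h(B)-\kappa_S(T).$$
A fraction $1/\binom{|S|}{|B|}\ge2^{-m}$ of all orderings list $B$ last.

Average the rates over all orderings, and then add $\gamma$ to one of them. Call the resulting nonnegative rates $\rho_i$, and write $\rho(B)=\sum_{i\in B}\rho_i$. They satisfy

$$\rho(B)\le h(B)\quad(B\subsetneq S),\qquad \rho(S)=h(S)+\gamma .$$

For $B\subseteq S$, put $t(B)=\rho(B)-\gamma\mathbf 1[B=S]$. It follows that

$$h(E)+\rho(B\setminus E)\ge t(B)\quad\text{for all }E\subseteq B\subseteq S. \tag{7}$$

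*Hashing.* For $i\in S$, let $f_i$ be a uniformly random function from blocks of $N$ values of $X_i$ to $[\lceil2^{N\rho_i}\rceil]$, independently over $i$. For $i\notin S$, let $f_i$ be constant. Denote the hashed variables by $F_i$. All entropies below are computed with $f$ fixed. For every $f$ and every $B\subseteq S$,

$$H(F_B)\le Nt(B)+m . \tag{8}$$

For $B\subsetneq S$ this follows from the alphabet sizes. For $B=S$ it follows from $H(F_S)\le Nh(S)=Nt(S)$.

For a lower bound, fix $\delta>0$. Let $\mathcal G$ be the set of blocks whose $E$-marginal has probability at most $2^{-N(h(E)-\delta)}$ for every $E\subseteq S$. By the law of large numbers, $\Pr(\mathcal G)\to1$. Take $N$ so large that $\Pr(\mathcal G)\ge1/2$.

Draw two independent blocks conditioned on $\mathcal G$. They agree on all variables in $E$ with probability at most $2\cdot2^{-N(h(E)-\delta)}$. If, within $B$, they agree on exactly the variables in $E$, their hashes agree on $B$ with probability at most $2^{-N\rho(B\setminus E)}$ over $f$. Summing over $E$ and using (7), the expected collision probability of $F_B$ given $\mathcal G$ is at most $2^{m+1}2^{-N(t(B)-\delta)}$.

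Entropy is at least the negative logarithm of the collision probability. Also, $H(F_B)\ge\Pr(\mathcal G)H(F_B\mid\mathcal G)$, where we condition on the event $\mathcal G$. Jensen's inequality therefore gives

$$\mathbb E_fH(F_B)\ge\Pr(\mathcal G)\big(N(t(B)-\delta)-m-1\big).$$

As $\delta$ was arbitrary, the nonnegative gaps in (8) have expectation $o(N)$. For each $N$, choose $q_N=f$ such that the sum of these gaps is at most its expectation. Then, for every $B\subseteq[m]$,

$$\frac1NH(F_B)\to\rho(B\cap S)-\gamma\mathbf 1[B\supseteq S].$$

Multiply by $c_B$ and sum over $B$. The rate terms cancel by balance, which leaves $-\gamma\sum_{B\supseteq S}c_B=\gamma a_S$. □
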